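\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}
\begin{center}
{\Large\textbf{Multilevel Ensemble Kalman--Bucy Filters\\[2pt] Beyond the Monte Carlo Rate}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
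\end{center}

\begin{abstract}
Chada, Jasra and Yu showed that an ideal, non-interacting version of the multilevel ensemble Kalman--Bucy filter (MLEnKBF) has mean square error (MSE) $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$ on a finite time interval. We keep their recursion, coupling and estimator, and replace the simulated Gaussian variables by an explicit deterministic rule. For the interacting system that is actually run, the same MSE is then reached at cost $\cO(\epsilon^{-1})$, uniformly in time when the signal is stable. This order is optimal for every non-degenerate model. The constants are also free of the dimension. If the covariances of the model are bounded in the Schatten class of order $p$, the cost is $\cO(\epsilon^{-\max(1,p)})$, with one extra logarithm at $p=1$. No method that uses the signal matrix only through forward products has a better exponent.
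\end{abstract}

\section{Introduction}

Filtering is the task of tracking a hidden Markov process from noisy data that arrive over time. For a linear Gaussian model in continuous time the answer is the Kalman--Bucy filter. Its covariance is a $d_x\times d_x$ matrix, which is expensive to propagate when the state dimension $d_x$ is large. The ensemble Kalman--Bucy filter (EnKBF) uses the sample covariance of $N$ interacting particles instead. Its fluctuations are of order $N^{-1/2}$; see \cite{BD,DT}.

Multilevel Monte Carlo \cite{Giles,Hein} spreads the particles over a hierarchy of time steps. It was brought to the discrete-time ensemble Kalman filter in \cite{HLT}, and a multi-index version with cost $\cO(\epsilon^{-2})$ is given in \cite{HST}. The work closest to ours is that of Chada, Jasra and Yu \cite{CJY}, who introduced the MLEnKBF. With $N_l$ particles and step $\Delta_l=2^{-l}$ at level $l$, their main theorem bounds the MSE of the filter mean by
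\begin{equation}\label{eq:old}
\Cs\Big(\sum_{l=0}^L\frac{\Delta_l}{N_l}+\sum_{l\ne l'}\frac{\Delta_l\Delta_{l'}}{N_lN_{l'}}+\Delta_L^2\Big),
\end{equation}
which leads to the cost $\cO(\epsilon^{-2}\log(\epsilon)^2)$. The bound concerns an ideal system, whose gain is computed from the discretized Riccati equation rather than from the particles. Its constant depends on the horizon and on the dimension. The same idealization is made in \cite{RCJ}.

No sharpening of that analysis can bring the cost below $\epsilon^{-2}$, because the independent noise in the particles already forces this order (Remark \ref{rem:mc}). In this article we remove the obstruction by changing the noise. The EnKBF sees its noise only through sample means and sample covariances. It is therefore enough to supply perturbations that reproduce It\^o's isometry on smooth integrands, at every intermediate time and on both grids of a coupled pair.

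Several ingredients have a history. Brownian motion is replaced by finitely many deterministic paths in cubature on Wiener space \cite{LV}. Quasi-Monte Carlo points are combined with multilevel methods in \cite{GW}, and with ensemble Kalman filters in \cite{DEGP,KSW}. Perturbations with exact sample moments go back to \cite{Pham}. Small eigenvalues are discarded in reduced-rank filters \cite{NT,SHNT,VH}. Our rule is generated by a rank-one square root update of Potter's type \cite{Bier}. For fixed $d_x$, the Euler scheme for the Kalman--Bucy equations also has cost of order $\epsilon^{-1}$, but it applies the signal matrix to $d_x$ vectors in each step. Our method uses on average a bounded number of vectors per finest step, whatever $d_x$ is, provided the spectra of the model decay. We know of no earlier bound below $\epsilon^{-2}$ for a multilevel ensemble Kalman filter.

\subsection{Contributions}
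\begin{itemize}
\item We construct deterministic perturbations that respect the multilevel coupling and do not depend on the signal matrix or on the data.
\item For the interacting MLEnKBF driven by them, we replace \eqref{eq:old} by
\[
\Cs\Big(\sum_l\Delta_lN_l^{-1/p}+\Delta_L\Big)^2 .
\]
Here $p>0$ describes the decay of the spectra, and it can be taken arbitrarily small for any fixed model. The constant has no explicit dependence on the dimension, and it is uniform in time for stable signals. The result also covers the variant without perturbed observations, whose analysis is left open in \cite{CJY}.
\item We deduce the cost $\cO(\epsilon^{-\max(1,p)})$, with one logarithm at $p=1$, and prove lower bounds with the same exponents.
\end{itemize}

\subsection{Outline}
Section \ref{sec:model} describes the model and the algorithm. Section \ref{sec:main} states the error bound, the cost and the lower bounds. Section \ref{sec:ex} gives examples and Section \ref{sec:conc} concludes. The proofs are in the appendix.

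\section{Model and Method}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\mathsf e_i$ for the standard basis vectors.

\subsection{Kalman--Bucy Filters}

The observation $Y_t\in\R^{d_y}$ and the signal $X_t\in\R^{d_x}$ satisfy
\[
dY_t=CX_t\,dt+R_2^{1/2}dV_t,\qquad dX_t=AX_t\,dt+R_1^{1/2}dW_t,
\]
with $Y_0=0$ and $X_0\sim\mathcal N(\cM_0,\cP_0)$. The standard Brownian motions $V,W$ and the variable $X_0$ are independent. The matrix $R_2$ is positive definite, and $R_1,\cP_0$ are positive semi-definite. Put $H=R_2^{-1/2}C$, $S=H^\top H$ and $\widetilde Y=R_2^{-1/2}Y$. The law of $X_t$ given $(Y_s)_{s\le t}$ is $\mathcal N(\cM_t,\cP_t)$, where
\begin{align*}
d\cM_t&=(A-\cP_tS)\cM_t\,dt+\cP_tH^\top d\widetilde Y_t,\\
\dot\cP_t&=\Ricc(\cP_t),\qquad \Ricc(P)=AP+PA^\top-PSP+R_1 .
\end{align*}

\subsection{Ensemble Kalman--Bucy Filter}

Fix $\alpha\in\{1,\frac12\}$ and a step $h$, and let $y_k=\widetilde Y_{(k+1)h}-\widetilde Y_{kh}$. The Euler EnKBF is, for $1\le i\le N$,
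\begin{equation}\label{eq:enkbf}
\xi^i_{k+1}=\xi^i_k+hA\xi^i_k+R_1^{1/2}w^i_k+P^N_kH^\top\Big(y_k-hH\big[\alpha\xi^i_k+(1-\alpha)m^N_k\big]-(2\alpha-1)v^i_k\Big),
\end{equation}
where $m^N_k=\frac1N\sum_i\xi^i_k$ and $P^N_k=\frac1{N-1}\sum_i(\xi_k^i-m_k^N)(\xi_k^i-m_k^N)^\top$. The case $\alpha=1$ is the filter with perturbed observations, and $\alpha=\frac12$ is the variant of \cite{BR}. In \cite{CJY} the $\xi_0^i$ are independent Gaussians and the $(w^i_k,v^i_k)$ are independent Brownian increments.

Let $\Psi^\beta(t,s)$ be the propagator of $\dot x=(A-\beta\cP_tS)x$. We work on a horizon $T\in(0,\infty]$ under the following assumption.

\medskip\noindent
\textbf{(A)} There is $\kappa\ge1$ such that $\|A\|,\|R_1\|,\|S\|\le\kappa$ and, for finite $0\le s\le t\le T$ and $\beta\in\{\alpha,1\}$,
\[
\|\E[X_tX_t^\top]\|\le\kappa,\qquad\|\Psi^\beta(t,s)\|\le\kappa e^{-(t-s)/\kappa}.
\]

\begin{proposition}\label{prop:A}
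Suppose that $\|A\|,\|R_1\|,\|S\|,\|\cP_0\|,\|\cM_0\|\le\kappa_0$.
\begin{enumerate}
\item[(i)] If $T<\infty$, then (A) holds with $\kappa$ depending only on $(\kappa_0,T)$.
\item[(ii)] If $\|e^{tA}\|\le\kappa_0e^{-t/\kappa_0}$ for $t\ge0$ and $\alpha=1$, then (A) holds for $T=\infty$, with $\kappa$ depending only on $\kappa_0$.
\item[(iii)] If $A$ is as in (ii), $\alpha=\frac12$ and $R_1$ is invertible, then (A) holds for $T=\infty$, with $\kappa$ depending only on $(\kappa_0,\|R_1^{-1}\|)$.
\end{enumerate}
\end{proposition}

In \cite{CJY} it is assumed that $R_1$ is invertible and $A+A^\top$ is negative definite. Every such model satisfies (A) with $T=\infty$, for both values of $\alpha$.

\subsection{Deterministic Perturbations}\label{sec:design}

Fix an integer $q\ge4$, a tolerance $\delta\in(0,1]$, a fine step $\Delta\le\frac12$ and the coarse step $\tau=2\Delta$.

\paragraph{One window.} Let $\rho_1,\rho_2,\dots$ be a finite list of positive weights and let $\phi_r=(1,r,\dots,r^{q-1})^\top$. Define $\omega_r\in\R^q$ by $\omega_r=\sqrt{\rho_r}\,\mathsf e_r$ for $r\le q$ and, for $r>q$, by
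\begin{equation}\label{eq:potter}
z_r=\Big(\sum_{i<r}\phi_i\omega_i^\top\Big)^{-1}\phi_r,\qquad
\omega_r=\frac{\rho_r\,z_r}{1+\sqrt{1+\rho_r\|z_r\|^2}} .
\end{equation}
Lemma \ref{lem:window} shows that every initial segment of $(\omega_r)$ obeys It\^o's isometry on polynomials of degree less than $q$, as if the $\omega_r$ were independent with variances $\rho_r$.

\paragraph{One noise direction.} Given a resolution $\nu\in\mathbb N$, let $K=\lceil1/(\nu\tau)\rceil$ and
\[
\rho_c(a)=\max\{0,\,1-|a-cK|/K\},\qquad a,c\in\mathbb N_0 .
\]
These windows satisfy $\sum_c\rho_c(a)=1$. Apply \eqref{eq:potter} to the positive values of $\rho_c$, in increasing order of $a$, to obtain vectors $\omega_{c,a}$. Set $\omega_{c,a}=0$ where $\rho_c(a)=0$.

Each window is given a slot $\mathsf s(c)$. The windows $c\ge1$ use the slots $1,\dots,\nu^2+2$ cyclically, and window $0$ alone uses the slot $\nu^2+3$. Put
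\[
\vartheta^\nu_a=\sum_c\mathsf e_{\mathsf s(c)}\otimes\omega_{c,a}\in\R^{q(\nu^2+3)},\qquad
\theta^\nu_{2a}=\sqrt\Delta\,(\vartheta^\nu_a,0),\qquad\theta^\nu_{2a+1}=\sqrt\Delta\,(0,\vartheta^\nu_a).
\]
The vector $\theta_k^\nu\in\R^{2q(\nu^2+3)}$ stands in for the $k$th increment of a scalar Brownian motion.

\paragraph{All directions.} Let $J=\operatorname{diag}(R_1^{1/2},(2\alpha-1)H^\top)$, and let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $J^\top J=\operatorname{diag}(R_1,(2\alpha-1)HH^\top)$. Band $0$ consists of the $j$ with $\lambda_j\le\delta$; these directions are discarded. For $i\ge1$, band $i$ consists of the $j$ with $2^{i-1}\delta<\lambda_j\le2^i\delta$, and it has resolution $\nu_i=\lceil2^{2i/q}\rceil$.

We now define matrices $Z_0$ and $\Omega_k$, $k\ge0$, with a common number $n_\delta$ of columns.
\begin{itemize}
\item Each $j$ in a band $i\ge1$ owns a block of $2q(\nu_i^2+3)$ columns. On this block $\Omega_k$ equals $u_j(\theta_k^{\nu_i})^\top$ and $Z_0$ vanishes.
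\item Each pair $(\lambda,u)$ with $\lambda>\delta$ in an orthonormal eigenbasis of $\cP_0$ owns one further column. There $Z_0$ equals $\sqrt\lambda\,u$ and $\Omega_k$ vanishes.
\end{itemize}
In particular $\|Z_0Z_0^\top-\cP_0\|\le\delta$.

Take any $N\ge\mathsf N(\delta):=2n_\delta+2$. Let $\mathsf b^1,\dots,\mathsf b^N\in\R^{n_\delta}$ be the $2n_\delta$ vectors $\pm\sqrt{(N-1)/2}\,\mathsf e_j$, followed by zeros. In \eqref{eq:enkbf} with $h=\Delta$ we use
\begin{equation}\label{eq:rule}
\xi_0^i=\cM_0+Z_0\mathsf b^i,\qquad(w^i_k,v^i_k)=\Omega_k\mathsf b^i .
\end{equation}

To count the particles, let $\mathsf S$ be the list of eigenvalues of $\cP_0$ and of $J^\top J$, with multiplicity, and set
\[
\sigma_p=\sum_{\lambda\in\mathsf S}\lambda^p=\tr\cP_0^p+\tr R_1^p+(2\alpha-1)\tr S^p .
\]
In band $i\ge1$ we have $\nu_i^2+3\le7\cdot2^{4i/q}\le14(\lambda_j/\delta)^{4/q}$. Hence, for $p\ge4/q$,
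\begin{equation}\label{eq:count}
\mathsf N(\delta)\le2+56q\sum_{\lambda\in\mathsf S,\ \lambda>\delta}(\lambda/\delta)^{4/q}\le2+56q\,\sigma_p\,\delta^{-p}.
\end{equation}

\subsection{Multilevel EnKBF}

Choose levels $l_*\le l\le L$, tolerances $\delta_l$ and sizes $N_l\ge\mathsf N(\delta_l)$. At level $l$, run a \emph{fine} ensemble \eqref{eq:enkbf}--\eqref{eq:rule} with $(\Delta,\delta,N)=(\Delta_l,\delta_l,N_l)$. If $l>l_*$, also run a \emph{coarse} ensemble \eqref{eq:enkbf} with step $\Delta_{l-1}$. It has the same initial particles, and its perturbations are the sums $(\Omega_{2a}+\Omega_{2a+1})\mathsf b^i$ of two fine ones. Each ensemble uses its own sample covariance.

With $m_t^{l,f}$ and $m_t^{l,c}$ the two sample means at time $t\in\Delta_{l_*}\mathbb N_0$, the estimator is
\[
m_t^{ML}=m_t^{l_*,f}+\sum_{l=l_*+1}^L\big(m_t^{l,f}-m_t^{l,c}\big).
\]
Apart from \eqref{eq:rule}, this is the estimator $\eta_t^{ML}(e)$ of \cite{CJY} started at level $l_*$. We define $P_t^{ML}$ from the sample covariances in the same way. As in \cite{CJY}, the \emph{cost} per unit of time is $\sum_lN_l\Delta_l^{-1}$.

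\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A) and fix $q\ge4$. There are $l_*\in\mathbb N$, $\delta_*\in(0,1]$ and $\Cs<\infty$, depending only on $(\kappa,q)$, with the following property. For any $L\ge l_*$, any $\delta_l\in(0,\delta_*]$, any $N_l\ge\mathsf N(\delta_l)$ and any $t\in\Delta_{l_*}\mathbb N_0$ with $t\le T$,
\begin{align*}
\E\big[\|m_t^{ML}-\cM_t\|^2\big]&\le\Cs(1+\tr S)\Big(\sum_{l=l_*}^L\Delta_l\delta_l+\Delta_L\Big)^2,\\
\|P_t^{ML}-\cP_t\|&\le\Cs\Big(\sum_{l=l_*}^L\Delta_l\delta_l+\Delta_L\Big).
\end{align*}
\end{theorem}

To compare with \eqref{eq:old}, suppose that $\tr S\le\kappa$, $\sigma_p\le\kappa$ and $q\ge4/p$. By \eqref{eq:count} we may take $\delta_l=(56q\kappa/(N_l-2))^{1/p}$. Whenever all $N_l$ exceed a constant that depends only on $(\kappa,p,q)$, we obtain
\[
\E\big[\|m_t^{ML}-\cM_t\|^2\big]\le\Cs'\Big(\sum_{l=l_*}^L\frac{\Delta_l}{N_l^{1/p}}+\Delta_L\Big)^2 .
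\]
Here and below $\Cs'$ depends only on $(\kappa,p,q)$, and so not on $t$, $d_x$ or $d_y$.

\begin{corollary}\label{cor:cost}
Assume (A), $\tr S\le\kappa$ and $\sigma_p\le\kappa$ for some $p>0$, and let $q>4/\min(p,1)$. For every $\epsilon\in(0,\frac12)$ one can choose $L$ and $(\delta_l,N_l)$ so that the MSE is at most $\epsilon^2$ at all times $t\in\Delta_{l_*}\mathbb N_0$, $t\le T$, and the cost is at most
\[
\Cs'\epsilon^{-1}\ \text{ if }p<1,\qquad\Cs'\epsilon^{-1}|\log\epsilon|\ \text{ if }p=1,\qquad\Cs'\epsilon^{-p}\ \text{ if }p>1 .
\]
\end{corollary}

Every fixed model has $\sigma_{1/2}<\infty$. So for every model treated in \cite{CJY} the cost is $\cO(\epsilon^{-1})$, uniformly in time. This is a constant multiple of the cost of moving one particle on the finest grid.

The cost bounds, up to a factor $3/2$, both the number of times at which $Y$ is read and the number of products $x\mapsto Ax$. The next result shows that each of these gives a lower bound. It applies to all algorithms, including adaptive and randomized ones.

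\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Fix a model with $CR_1C^\top\ne0$ and a time $t>0$. There is $c>0$ such that any estimator of $\cM_t$ that reads $Y$ at no more than $n$ times in $[0,t]$, $n\ge1$, has MSE at least $cn^{-2}$.
\item[(ii)] For each $p>0$ there are $\kappa$ and $c>0$ with the following property. Consider the models that satisfy (A) with $\alpha=1$ and $T=\infty$, and have $\tr S\le\kappa$ and $\sigma_p\le\kappa$. Let an estimator of $\cM_1$ know the whole path $Y$ and all parameters except $A$, and let it access $A$ through at most $n\ge1$ products $x\mapsto Ax$. Then its MSE is at least $cn^{-2/p}$ for one of these models.
\end{enumerate}
\end{theorem}

Thus the orders in Corollary \ref{cor:cost} are optimal for $p\ne1$. At $p=1$ a gap of one logarithm remains. Part (i) follows a classical line of argument \cite{CC,TWW}. Part (ii) is in the spirit of lower bounds for computation without the transpose \cite{BHOT,HHT}.

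\begin{remark}\label{rem:mc}
With independent Brownian perturbations the cost cannot be $o(\epsilon^{-2})$ unless $R_1=0$. The last step of the base ensemble adds $N_{l_*}^{-1}\sum_iR_1^{1/2}w_k^i$ to the estimator. This term is centred and independent of the rest of the error. The MSE is therefore at least $\Delta_{l_*}\tr(R_1)/N_{l_*}$, and MSE $\epsilon^2$ costs at least $\tr(R_1)\epsilon^{-2}$. This holds for the ideal system as well as the interacting one.
\end{remark}

\begin{remark}
The rule needs the eigenpairs of $\cP_0$, $R_1$ and $HH^\top$ above the tolerance. They are computed once. Like the matrix square roots in \cite{CJY}, they are not counted in the cost. Afterwards each perturbation is a scalar multiple of one stored vector, so a particle step takes the same order of work as in \cite{CJY}.
\end{remark}

\section{Examples}\label{sec:ex}

We report no simulations. The following are direct consequences of Corollary \ref{cor:cost}, with $\alpha=1$.

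\paragraph{Decaying spectra.} Consider Ornstein--Uhlenbeck models of growing dimension that satisfy Proposition \ref{prop:A}(ii) with a common $\kappa_0$. Suppose that $d_y$ is bounded and that the $j$th largest eigenvalues of $\cP_0$ and $R_1$ are at most $j^{-s}$. No common eigenbasis or sparsity is required. If $s>1$, take $p\in(1/s,1)$; the cost is $\cO(\epsilon^{-1})$, uniformly in time and dimension. If $\frac12<s\le1$, the traces of $\cP_0$ and $R_1$ may diverge with the dimension. The cost is still $\cO(\epsilon^{-p})$ for every $p>1/s$, which is below the Monte Carlo order.

\paragraph{Flat spectra.} If $\cP_0=I$, as in the experiments of \cite{CJY}, then $\sigma_p\ge d_x$. The cost is $\cO(\epsilon^{-1})$ with a constant that grows with $d_x$. Theorem \ref{thm:lower}(ii) shows that some spectral condition is needed for a dimension-free cost.

\section{Conclusion}\label{sec:conc}

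The exponent $2$ in the cost of the MLEnKBF comes from the independence of its perturbations. With the rule \eqref{eq:rule}, the same interacting recursion attains the optimal exponent.

The result has limits. The particles approximate the mean and the covariance, which determine the Gaussian filter, but we make no claim about particle averages of other test functions. Exponentially growing signals are covered only on finite horizons. The logarithm at $p=1$ and the extension to nonlinear models remain open.

\appendix

\section{Introduction}

Appendix \ref{app:pert} treats the perturbations, and Appendix \ref{app:kbf} the discretized filter with a prescribed gain. Appendix \ref{app:enkbf} treats the sample covariance as a fixed point. Appendix \ref{app:ml} proves Theorem \ref{thm:main} and Corollary \ref{cor:cost}, and Appendix \ref{app:lower} proves Theorem \ref{thm:lower}.

Under (A), the constants $\Cs$ and those in $\cO(\cdot)$ depend only on $(\kappa,q)$. Steps and tolerances are assumed to lie below finitely many thresholds that depend only on $(\kappa,q)$; this defines $l_*$ and $\delta_*$. We put
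\[
\gamma=1/(4\kappa),\qquad r_0=1/(2\kappa^3).
\]
Since $0\le\cP_t\le\E[X_tX_t^\top]$, the matrix $\cP_t$ and its first two derivatives are $\cO(1)$. Matrices may be complex, and $\top$ never includes conjugation.

We use Cauchy's estimates in the following form. Let $f$ be a polynomial map between complex normed spaces, with $\|f\|\le\mathsf K$ on the ball of radius $r_0$ about $0$. Then $\|f'(0)\|\le\Cs\mathsf K$ and, for $\|x\|,\|x'\|\le r\le r_0/2$,
\begin{equation}\label{eq:cauchy}
\begin{aligned}
\|f(x)-f(x')\|&\le\Cs\mathsf K\|x-x'\|,\\
\|f(x)-f(x')-f'(0)(x-x')\|&\le\Cs\mathsf Kr\|x-x'\| .
\end{aligned}
\end{equation}
The constants do not depend on the spaces or on the degree of $f$.

\section{Results for the Perturbations}\label{app:pert}

\begin{lemma}\label{lem:window}
The vectors $\omega_{c,a}$ are well defined. For all $c,n$ and all polynomials $f,g$ of degree less than $q$,
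\begin{equation}\label{eq:exact}
\sum_{a,a'<n}\langle\omega_{c,a},\omega_{c,a'}\rangle f(a)g(a')=\sum_{a<n}\rho_c(a)f(a)g(a).
\end{equation}
Moreover, $\|\omega_{c,a}\|\le\Cs K^{-1/2}$ for $c\ge1$, and $\|\omega_{0,a}\|\le\Cs(a+1)^{-1/2}$.
\end{lemma}

\begin{proof}
Use the indexing of \eqref{eq:potter} and let $M_r=\sum_{i\le r}\phi_i\omega_i^\top$. We claim that $M_rM_r^\top=\sum_{i\le r}\rho_i\phi_i\phi_i^\top$. This is clear for $r\le q$. If $r>q$ and the claim holds for $r-1$, then $M_{r-1}$ is invertible, because $\phi_1,\dots,\phi_q$ span $\R^q$. Write $\omega_r=xz_r$. The scalar $x$ in \eqref{eq:potter} solves $2x+x^2\|z_r\|^2=\rho_r$. As $M_{r-1}z_r=\phi_r$, we get
\[
M_rM_r^\top-M_{r-1}M_{r-1}^\top=(2x+x^2\|z_r\|^2)\phi_r\phi_r^\top=\rho_r\phi_r\phi_r^\top .
\]
This proves the claim. Translation preserves the degree of a polynomial, so \eqref{eq:exact} follows.

The size bounds are immediate for $r\le q$. For $r>q$ we have $\|\omega_r\|\le\rho_r\|z_r\|/2$ and
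\[
\|z_r\|^2=\phi_r^\top(M_{r-1}M_{r-1}^\top)^{-1}\phi_r=\sup_{f\neq0,\ \deg f<q}\frac{f(r)^2}{\sum_{i<r}\rho_if(i)^2}.
\]
On polynomials of degree less than $q$, the quadratic forms $g\mapsto r^{-1}\sum_{0<i<r}\min(\frac ir,1-\frac ir)g(\frac ir)^2$ are positive definite for $r>q$. They converge to a positive definite form as $r\to\infty$, so they dominate $g(1)^2/\Cs$ uniformly in $r$. Taking $g(x)=f(rx)$ gives
\[
f(r)^2\le\Cs r^{-2}\sum_{0<i<r}\min(i,r-i)f(i)^2 .
\]
For $c\ge1$ we have $r<2K$ and $\rho_i=\min(i,2K-i)/K\ge\min(i,r-i)/K$. Hence $\|z_r\|\le\Cs K^{1/2}/r$, while $\rho_r\le r/K$. For $c=0$ we have $r\le K$ and $\rho_i=(K+1-i)/K\ge\min(i,r-i)/r$. Hence $\|z_r\|\le\Cs r^{-1/2}$, while $\rho_r\le1$.
\end{proof}

Let $\Lambda=JJ^\top=\operatorname{diag}(R_1,(2\alpha-1)S)$, and let $\Lambda_i$ be the sum of $Ju_j(Ju_j)^\top$ over band $i$. The vectors $Ju_j$ are orthogonal with squared norms $\lambda_j$. Therefore $\sum_i\Lambda_i=\Lambda$ and $\|\Lambda_i\|\le2^i\delta$. Also $\Lambda_i=0$ if $2^i\delta>2\kappa$.

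For a sequence $F$ of $d_x\times2d_x$ matrices on $\{0,\dots,n-1\}$, put $\nabla F(a)=(F(a+1)-F(a))/\tau$ and
\[
|F|_r=\max_{0\le i\le r}\ \max_{0\le a<n-i}e^{\gamma\tau(n-a)}\|\nabla^iF(a)\| .
\]
The defect in It\^o's isometry is the bilinear form
\[
\cE_n(F,G)=\tau\sum_{i\ge0}\sum_{a,a'<n}\big(\langle\vartheta_a^{\nu_i},\vartheta_{a'}^{\nu_i}\rangle-\mathbf 1_{a=a'}\big)F(a)\Lambda_iG(a')^\top,
\]
where the inner product is read as $0$ for $i=0$.

\begin{lemma}\label{lem:defect}
Let $\varepsilon_0=1$, $\varepsilon_1=\delta^{2/q}$ and $\varepsilon_q=\delta$. For $n\ge1$ and $r\in\{0,1,q\}$,
\[
\|\cE_n(F,G)\|+\tau^{-1}\|\cE_n(F,G)-\cE_{n-1}(F,G)\|\le\Cs\varepsilon_r|F|_r|G|_r .
\]
\end{lemma}

\begin{proof}
We first show that band $i$ contributes at most
\begin{equation}\label{eq:band}
\Cs\tau\|\Lambda_i\|\nu_i^{-r}|F|_r|G|_r
\end{equation}
to the norm of the increment $\cE_n-\cE_{n-1}$, where $\nu_0=1$. This is trivial for $i=0$. Let $i\ge1$ and $\nu=\nu_i$. The increment is the sum over the pairs with $\max(a,a')=n-1$. Insert
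\[
\langle\vartheta^\nu_a,\vartheta^\nu_{a'}\rangle=\sum_{\mathsf s(c)=\mathsf s(c')}\langle\omega_{c,a},\omega_{c',a'}\rangle,\qquad\mathbf 1_{a=a'}=\sum_c\rho_c(a)\mathbf 1_{a=a'} .
\]

\emph{Terms with $c=c'$.} These are
\[
d_c(F,G)=\tau\sum_{\max(a,a')=n-1}\big(\langle\omega_{c,a},\omega_{c,a'}\rangle-\rho_c(a)\mathbf 1_{a=a'}\big)F(a)\Lambda_iG(a')^\top .
\]
Only the windows with $\rho_c(n-1)>0$ contribute, and there are at most two. For such a window let $I=\{a<n:\rho_c(a)>0\}$. By Lemma \ref{lem:window}, $\|\omega_{c,n-1}\|\sum_{a\in I}\|\omega_{c,a}\|\le\Cs$. Hence
\[
\|d_c(F,G)\|\le\Cs\tau\|\Lambda_i\|\max_I\|F\|\max_I\|G\| .
\]
By \eqref{eq:exact} at $n$ and $n-1$, the form $d_c$ vanishes when $F$ and $G$ are both polynomials of degree less than $q$.

Let $\widetilde F$ be the polynomial of degree less than $r$ that interpolates $F$ at the first $r$ points of $I$. We take $\widetilde F=0$ if $r=0$, and interpolate on all of $I$ if $|I|\le r$. We have $\tau(|I|-1)\le2\tau(K-1)\le2/\nu$. Summing $\nabla^r(F-\widetilde F)=\nabla^rF$ a total of $r$ times gives
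\[
\max_I\|F-\widetilde F\|\le(2/\nu)^r|F|_r .
\]
Define $\widetilde G$ likewise. Then $d_c(F,G)=d_c(F-\widetilde F,G)+d_c(\widetilde F,G-\widetilde G)$ obeys \eqref{eq:band}.

\emph{Terms with $c\ne c'$.} Here $c,c'\ge1$. By symmetry we may suppose that $\rho_c(n-1)>0$ and $c'=c-j(\nu^2+2)$ for some $j\ge1$. If $\rho_{c'}(a')>0$, then $\tau(n-1-a')\ge j\nu^2K\tau\ge j\nu$. Also $\|\omega_{c,n-1}\|\sum_{a'}\|\omega_{c',a'}\|\le\Cs$. These terms therefore total at most
\[
\Cs\tau\|\Lambda_i\||F|_0|G|_0\sum_{j\ge1}e^{-\gamma j\nu}\le\Cs\tau\|\Lambda_i\|\nu^{-q}|F|_0|G|_0 .
\]
This proves \eqref{eq:band}.

Summing over the bands gives the bound on the increment, since
\[
\sum_i\|\Lambda_i\|\nu_i^{-r}\le\delta\sum_{i:\,2^i\delta\le2\kappa}2^{i(1-2r/q)}\le\Cs\varepsilon_r .
\]
Finally, the restriction of $F$ to $\{0,\dots,n'-1\}$ has norm at most $e^{-\gamma\tau(n-n')}|F|_r$, and likewise for $G$. Summing the increments over $n'\le n$ bounds $\cE_n$.
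\end{proof}

\section{Results for the Discretized Kalman--Bucy Filter}\label{app:kbf}

\begin{proof}[Proof of Proposition \ref{prop:A}]
Here $c$ denotes constants with the dependence allowed in the statement. In each case
\[
\E[X_tX_t^\top]=e^{tA}(\cP_0+\cM_0\cM_0^\top)e^{tA^\top}+\int_0^te^{sA}R_1e^{sA^\top}ds
\]
has norm at most $c$, and hence so does $\cP_t$. Part (i) now follows from Gronwall's lemma.

For (ii) and (iii), let $z(s)=\Psi^\beta(t,s)^\top x$. We can write
\[
\dot\cP=(A-\beta\cP S)\cP+\cP(A-\beta\cP S)^\top+R_1+(2\beta-1)\cP S\cP .
\]
Variation of constants then gives
\[
\int_0^t\big(\|R_1^{1/2}z(s)\|^2+(2\beta-1)\|H\cP_sz(s)\|^2\big)ds\le x^\top\cP_tx\le c\|x\|^2 .
\]
If $R_1$ is invertible, then $\int_0^t\|z\|^2\le c\|x\|^2$. If $\beta=1$, the same bound follows without invertibility, by Young's inequality applied to
\[
z(s)=e^{(t-s)A^\top}x-\int_s^te^{(s'-s)A^\top}H^\top\big(H\cP_{s'}z(s')\big)ds' .
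\]

We finish with Datko's argument \cite{Datko}. Since $\|\dot z\|\le c\|z\|$, we have $\sup_s\|z(s)\|^2\le\|x\|^2+c\int_0^t\|z\|^2$. So $\Psi^\beta$ is uniformly bounded. As $z(s)=\Psi^\beta(s',s)^\top z(s')$ for $s\le s'\le t$, integration over $s'$ gives $(t-s)\|z(s)\|^2\le c\|x\|^2$. Thus $\|\Psi^\beta(t,s)\|\le\frac12$ once $t-s\ge4c$, and the exponential decay follows.
\end{proof}

From now on assume (A), and fix $t\le T$ on the grid of step $h\in\{\Delta,\tau\}$. Sequences are indexed by $0\le k\le t/h$. No constant depends on $t$. Superscripts $f$ and $c$ refer to $h=\Delta$ and $h=\tau$. Define $P_0=\cP_0$ and
\begin{equation}\label{eq:dricc}
P_{k+1}=P_k+h\Ricc(P_k)+h^2(A-\alpha P_kS)P_k(A^\top-\alpha SP_k),
\end{equation}
and let $U_k=\Psi^1((k+1)h,kh)=I+h(A-\cP_{kh}S)+\cO(h^2)$.

\begin{lemma}\label{lem:ricc}
We have $\|P_k-\cP_{kh}\|\le\Cs h$ for all $k$.
\end{lemma}

\begin{proof}
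Let $E_k=P_k-\cP_{kh}$. As long as $\|E_k\|\le1$, we have $E_{k+1}=U_kE_kU_k^\top-hE_kSE_k+\cO(h^2)$. By (A) and $E_0=0$, this gives $\|E_k\|\le\Cs(h+\max_{i<k}\|E_i\|^2)$. For small $h$, induction yields $\|E_k\|\le2\Cs h$.
\end{proof}

For a sequence $D=(D_k)$ of complex symmetric matrices, put
\[
\|D\|_\infty=\max_k\|D_k\|,\qquad\|D\|_\Lip=\|D\|_\infty+h^{-1}\max_k\|D_{k+1}-D_k\| .
\]
We study the filter whose gain uses the prescribed matrices $Q_k=P_k+D_k$. Let
\[
B_k^\beta=I+h(A-\beta Q_kS),\qquad\Phi^\beta(k,i)=B^\beta_{k-1}\cdots B_i^\beta,\qquad\Phi^\beta(k,k)=I .
\]
Let $D(s)=D_{\lfloor s/h\rfloor}$, and let $\Psi_D^\beta$ be the propagator of $A-\beta(\cP_s+D(s))S$. A coarse sequence $D$ extends to the fine grid by $(\iota D)_k=D_{\lfloor k/2\rfloor}$. The sequences $D$ and $\iota D$ give the same function $D(s)$, and hence the same $\Psi_D^\beta$.

\begin{lemma}\label{lem:prop}
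Let $\|D\|_\infty\le r_0$ and $\beta\in\{\alpha,1\}$. Then $\|\Psi_D^\beta(s',s)\|\le\kappa e^{-2\gamma(s'-s)}$. If $i\le k$, $0\le s\le kh$ and $|s-ih|\le2h$, then
\[
\|\Phi^\beta(k,i)-\Psi_D^\beta(kh,s)\|\le\Cs he^{-\gamma(kh-s)} .
\]
In particular $\|\Phi^\beta(k,i)\|\le\Cs e^{-\gamma(k-i)h}$.
\end{lemma}

\begin{proof}
The first bound follows from (A) and Gronwall's lemma, because $\kappa r_0\|S\|\le1/(2\kappa)$. By Lemma \ref{lem:ricc}, $B_j^\beta=\Psi_D^\beta((j+1)h,jh)+\cO(h^2)$. Expand the product $\Phi^\beta(k,i)$ in these errors, and apply the first bound to each run of consecutive exact factors. With $x=(k-i)h$ and $h$ small,
\[
\|\Phi^\beta(k,i)-\Psi_D^\beta(kh,ih)\|\le\kappa e^{-2\gamma x}\big((1+\Cs h^2)^{k-i}-1\big)\le\Cs he^{-\gamma x}.
\]
Moving the initial time from $ih$ to $s$ changes $\Psi_D^\beta$ by a term of the same order.
\end{proof}

Put $\Gamma(Q)=[\,I,\,-Q\,]$ and $G_k(i)=\Phi^\alpha(k,i+1)\Gamma(Q_i)$ for $i<k$. We view these kernels as sequences on the coarse grid:
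\begin{align*}
G_k^c(a)&=G_k(a),&&0\le a<k,&&\text{if }h=\tau,\\
G_k^{b}(a)&=G_k(2a+b),&&0\le a<n_b(k),\quad b\in\{0,1\},&&\text{if }h=\Delta .
\end{align*}
Here $n_b(k)$ is the number of $a\ge0$ with $2a+b<k$.

\begin{lemma}\label{lem:kernel}
Let $G$ be any of $G_k^c,G_k^0,G_k^1$.
\begin{enumerate}
\item[(i)] We have $|G|_0\le\Cs$ if $\|D\|_\infty\le r_0$, $|G|_1\le\Cs$ if $\|D\|_\Lip\le r_0$, and $|G|_q\le\Cs$ if $D=0$.
\item[(ii)] Let $G_n^c$ be built from a coarse $D$, and $G_{2n}^b$ from $\iota D$. Then $|G_{2n}^b-G_n^c|_0\le\Cs\Delta$ if $\|D\|_\infty\le r_0$, and $|G_{2n}^b-G_n^c|_q\le\Cs\Delta$ if $D=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G(a)=\widehat\Phi_a\Gamma(\widehat Q_a)$. In the coarse case $(\widehat\Phi_a,\widehat Q_a)=(\Phi^\alpha(k,a+1),Q_a)$, and in the fine case $(\widehat\Phi_a,\widehat Q_a)=(\Phi^\alpha(k,2a+b+1),Q_{2a+b})$.

Lemmas \ref{lem:ricc} and \ref{lem:prop} give $|G|_0\le\Cs$. In the setting of (ii) they also give
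\begin{equation}\label{eq:hat}
\widehat\Phi_a=\Psi_D^\alpha(n\tau,a\tau)+\cO\big(\tau e^{-\gamma\tau(n-a)}\big),\qquad\widehat Q_a=\cP_{a\tau}+D_a+\cO(\tau)
\end{equation}
for all three kernels. This proves the first half of (ii).

Next, $\widehat\Phi_a=\widehat\Phi_{a+1}\widehat B_a$, where $\widehat B_a=I+\cO(\tau)$ is a product of one or two of the matrices $B_j^\alpha$. Hence
\[
G(a+1)-G(a)=\widehat\Phi_{a+1}\big(\Gamma(\widehat Q_{a+1})-\widehat B_a\Gamma(\widehat Q_a)\big).
\]
If $\|D\|_\Lip\le r_0$, the bracket is $\cO(\tau)$, so $|G|_1\le\Cs$.

Now let $D=0$. By \eqref{eq:dricc}, $\widehat Q_{a+1}=\psi(\widehat Q_a,\tau)$ and $\widehat B_a=\chi(\widehat Q_a,\tau)$. Here $\psi$ and $\chi$ are polynomials in $\tau$ and the non-commuting variables $P,A,A^\top,R_1,S$, with universal coefficients. The fine and coarse versions differ, but both satisfy
\[
\psi(P,\tau)=P+\tau\Ricc(P),\qquad\chi(P,\tau)=I+\tau(A-\alpha PS)\qquad\text{modulo }\tau^2 .
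\]
By induction on $r$, we have $\nabla^rG(a)=\widehat\Phi_{a+r}\,g_r(\widehat Q_a,\tau)$, where $g_0=\Gamma$ and
\[
g_{r+1}(P,\tau)=\tau^{-1}\Big(g_r(\psi(P,\tau),\tau)-\chi(\psi^{\circ r}(P,\tau),\tau)\,g_r(P,\tau)\Big).
\]
The symbol $\psi^{\circ r}$ denotes iteration in the first argument. The bracket vanishes at $\tau=0$, so the two blocks of $g_{r+1}$ are again universal polynomials. Moreover
\[
g_{r+1}(P,0)=\partial_Pg_r(P,0)[\Ricc(P)]-(A-\alpha PS)g_r(P,0),
\]
so $g_r(\cdot,0)$ is the same in the fine and coarse cases.

Such polynomials are bounded and Lipschitz on operator-norm balls, with constants free of the dimension. This gives $|G|_q\le\Cs$. In the setting of (ii), \eqref{eq:hat} shows that for $r\le q$ each of the three kernels satisfies
\[
\nabla^rG(a)=\Psi^\alpha(n\tau,(a+r)\tau)\,g_r(\cP_{a\tau},0)+\cO\big(\tau e^{-\gamma\tau(n-a)}\big).
\]
Subtraction completes the proof.
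\end{proof}

\section{Results for the Discretized Ensemble Kalman--Bucy Filter}\label{app:enkbf}

Let $\Omega_k^f=\Omega_k$ and $\Omega_a^c=\Omega_{2a}+\Omega_{2a+1}$, and write $\Omega_k^h$ for the one that belongs to the step $h$. Given $D$, define
\begin{equation}\label{eq:Z}
Z_{k+1}=B_k^\alpha Z_k+\Gamma(Q_k)J\Omega_k^h,\qquad\cT(D)_k=Z_kZ_k^\top-P_k .
\end{equation}
The map $\cT$ is polynomial. Since $\cT(D)_k$ depends only on $D_0,\dots,D_{k-1}$, it has exactly one fixed point $D^N$.

We have $\sum_i\mathsf b^i=0$ and $\sum_i\mathsf b^i(\mathsf b^i)^\top=(N-1)I$. Induction in \eqref{eq:enkbf} therefore shows that, with $Z_k$ and $B_k^1$ evaluated at $D=D^N$,
\begin{equation}\label{eq:reduce}
\xi_k^i=m_k^N+Z_k\mathsf b^i,\qquad P_k^N=P_k+D_k^N,\qquad m^N_{k+1}=B_k^1m_k^N+P_k^NH^\top y_k .
\end{equation}
In particular the sample covariance is deterministic.

Define $\Sigma(D)$ by $\Sigma_0=\cP_0$ and
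\begin{equation}\label{eq:Sigma}
\Sigma_{k+1}=B_k^\alpha\Sigma_k(B_k^\alpha)^\top+h\big(R_1+(2\alpha-1)Q_kSQ_k\big).
\end{equation}
Comparison with \eqref{eq:dricc} gives $\Sigma(0)=P$. Put $\cR(D)_k=Z_kZ_k^\top-\Sigma_k$, so that $\cT=\Sigma-P+\cR$ and $\cT(0)=\cR(0)$.

We solve \eqref{eq:Z} and \eqref{eq:Sigma}, using that $Z_0$ and the different noise directions occupy disjoint columns. With $\Phi_k=\Phi^\alpha(k,0)$, this yields
\begin{align}
\Sigma_k&=\Phi_k\cP_0\Phi_k^\top+h\sum_{i<k}G_k(i)\Lambda G_k(i)^\top,\label{eq:Srep}\\
\cR_k&=\Phi_k(Z_0Z_0^\top-\cP_0)\Phi_k^\top+
\begin{cases}\cE_k(G_k^c,G_k^c),&h=\tau,\\[2pt]
\frac12\sum_{b=0}^1\cE_{n_b(k)}(G_k^b,G_k^b),&h=\Delta .\end{cases}\label{eq:Rrep}
\end{align}
Indeed, even and odd fine increments are orthogonal, and each family has inner products $\frac\tau2\langle\vartheta_a^\nu,\vartheta_{a'}^\nu\rangle$. Their sums have inner products $\tau\langle\vartheta_a^\nu,\vartheta_{a'}^\nu\rangle$.

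\begin{lemma}\label{lem:T}
If $\|D\|_\infty\le r_0$, then $\Sigma(D)$, $\cR(D)$ and $\cT(D)$ have $\|\cdot\|_\Lip$-norm at most $\Cs$. If $\|D\|_\Lip\le r_0$, then $\|\cR(D)\|_\Lip\le\Cs\delta^{2/q}$. Finally, $\|\cT(0)\|_\Lip\le\Cs\delta$.
\end{lemma}

\begin{proof}
The bounds in $\|\cdot\|_\infty$ follow from \eqref{eq:Srep}, \eqref{eq:Rrep} and Lemmas \ref{lem:defect} and \ref{lem:kernel}(i), with $r=0,1,q$ respectively. The increments of $\Sigma$ and $P$ are $\cO(h)$ by \eqref{eq:Sigma}.

For $\cR$, note that $G_{k+1}(i)=B_k^\alpha G_k(i)$ for $i<k$. Hence $\cR_{k+1}-B_k^\alpha\cR_k(B_k^\alpha)^\top$ equals
\[
(\cE_{k+1}-\cE_k)(G^c_{k+1},G^c_{k+1})\quad\text{if }h=\tau,\qquad
\tfrac12(\cE_{a+1}-\cE_a)(G^b_{k+1},G^b_{k+1})\quad\text{if }h=\Delta,\ k=2a+b .
\]
The same two lemmas bound this by $\Cs h\varepsilon_r$. Since $B_k^\alpha=I+\cO(h)$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:inv}
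The operator $I-\cT'(0)$ is invertible, and its inverse has norm at most $\Cs$ with respect to $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Let $\Theta=\Sigma'(0)D$ and $F=D-\Theta$. Differentiating \eqref{eq:Sigma} at $0$ gives $\Theta_0=0$ and
\[
\Theta_{k+1}=B_k^\alpha\Theta_k(B_k^\alpha)^\top-(1-\alpha)h(D_kSP_k+P_kSD_k)+\cO(h^2\|D_k\|).
\]
Substituting $D=\Theta+F$ and using Lemma \ref{lem:ricc}, we find
\[
\Theta_{k+1}=U_k\Theta_kU_k^\top+\cO(h\|F_k\|+h^2\|\Theta_k\|).
\]
By (A), $\|\Theta\|_\infty\le\Cs\|F\|_\infty+\Cs h\|\Theta\|_\infty$. For small $h$ this bounds $\|\Theta\|_\infty$, and the recursion then gives $\|\Theta\|_\Lip\le\Cs\|F\|_\infty$. Thus $I-\Sigma'(0)$ is injective on a finite-dimensional space. Its inverse $F\mapsto F+\Theta$ has norm at most $\Cs$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_\Lip$.

Put $\mathcal K=(I-\Sigma'(0))^{-1}\cR'(0)$. Apply Cauchy's estimate to $\cR$ on each of the two balls in Lemma \ref{lem:T}. This gives
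\[
\|\mathcal KD\|_\Lip\le\Cs\|D\|_\infty,\qquad\|\mathcal KD\|_\Lip\le\Cs\delta^{2/q}\|D\|_\Lip .
\]
Hence $\|\mathcal K^2D\|_\infty\le\Cs\delta^{2/q}\|D\|_\infty\le\frac12\|D\|_\infty$ for small $\delta$. It follows that
\[
(I-\cT'(0))^{-1}=(I+\mathcal K)(I-\mathcal K^2)^{-1}(I-\Sigma'(0))^{-1}
\]
exists and has norm at most $\Cs$.
\end{proof}

\begin{proposition}\label{prop:single}
We have $\|D^N\|_\Lip\le\Cs\delta$. There is $r_1\in(0,r_0/2]$, depending only on $(\kappa,q)$, such that
\begin{equation}\label{eq:resid}
\|D-D^N\|_\infty\le\Cs\|D-\cT(D)\|_\infty\qquad\text{whenever }\|D\|_\infty\le r_1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal G(D)=D-(I-\cT'(0))^{-1}(D-\cT(D))$. Then
\[
\mathcal G(D)-\mathcal G(D')=(I-\cT'(0))^{-1}\big(\cT(D)-\cT(D')-\cT'(0)(D-D')\big).
\]
By \eqref{eq:cauchy} and Lemmas \ref{lem:T} and \ref{lem:inv}, the map $\mathcal G$ is $\frac12$-Lipschitz on a ball $\|D\|_\infty\le r_1$. For small $\delta$ we have $\|\mathcal G(0)\|_\infty\le\Cs\delta\le r_1/2$, so $\mathcal G$ maps this ball into itself. Its fixed point is a fixed point of $\cT$, and so equals $D^N$.

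For $D$ in the ball, $\|D-D^N\|_\infty\le2\|D-\mathcal G(D)\|_\infty$, which gives \eqref{eq:resid}. Taking $D=0$ shows that $\|D^N\|_\infty\le\Cs\delta$. Finally, apply \eqref{eq:cauchy} to $\cT$ with the norm $\|\cdot\|_\Lip$ on the target:
\[
\|D^N\|_\Lip=\|\cT(D^N)\|_\Lip\le\|\cT(0)\|_\Lip+\Cs\|D^N\|_\infty\le\Cs\delta .\qedhere
\]
\end{proof}

\section{Results for the Multilevel EnKBF}\label{app:ml}

\subsection{Differences Between Levels}

Let $t$ be a multiple of $\tau$, and let $D^f$ and $D^c$ be the fixed points of the fine and coarse ensembles of one level.

\begin{proposition}\label{prop:mixed}
We have $\|D^f-\iota D^c\|_\infty\le\Cs\Delta\delta$.
\end{proposition}

\begin{proof}
For coarse $D$, define the polynomial map $\mathcal U(D)=\cT^f(\iota D)-\iota\cT^c(D)$. We claim that
\begin{equation}\label{eq:U}
\|\mathcal U(D)\|_\infty\le\Cs\Delta\quad\text{for }\|D\|_\infty\le r_0,\qquad\|\mathcal U(0)\|_\infty\le\Cs\Delta\delta .
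\end{equation}
The difference $\mathcal U(D)_{2n+1}-\mathcal U(D)_{2n}$ is one increment of $\cT^f(\iota D)$. By Lemma \ref{lem:T} it satisfies both bounds, so it is enough to treat even indices.

Lemma \ref{lem:prop} gives $\Phi^f_{2n}-\Phi^c_n=\cO(\Delta)$. By \eqref{eq:Rrep} and bilinearity,
\[
\cR^f(\iota D)_{2n}-\cR^c(D)_n=\cO(\Delta\delta)+\frac12\sum_{b=0}^1\Big(\cE_n(G_{2n}^b-G_n^c,\,G_{2n}^b)+\cE_n(G_n^c,\,G_{2n}^b-G_n^c)\Big).
\]
By Lemmas \ref{lem:defect} and \ref{lem:kernel}, this is $\cO(\Delta)$ in general (take $r=0$) and $\cO(\Delta\delta)$ for $D=0$ (take $r=q$).

The remaining part of $\mathcal U(D)_{2n}$ is $\Sigma^f(\iota D)_{2n}-\Sigma^c(D)_n-(P^f_{2n}-P^c_n)$. It vanishes for $D=0$. In general it is $\cO(\Delta)$ by \eqref{eq:Srep} and Lemmas \ref{lem:ricc} and \ref{lem:kernel}. This proves \eqref{eq:U}.

Since $\|D^c\|_\infty\le\Cs\delta\le r_1$, the estimates \eqref{eq:cauchy} and \eqref{eq:U} give $\|\mathcal U(D^c)\|_\infty\le\Cs\Delta\delta$. But $\mathcal U(D^c)=\cT^f(\iota D^c)-\iota D^c$. Now apply \eqref{eq:resid} on the fine grid with $D=\iota D^c$.
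\end{proof}

We turn to the means. With $k=t/h$, define
\[
\mu^h(D)=\Phi^1(k,0)\cM_0+\sum_{i<k}\Phi^1(k,i+1)Q_iH^\top y_i .
\]
This is a polynomial map with values in the space $\mathbb L_2$ of square-integrable complex random vectors. By \eqref{eq:reduce}, the sample mean at time $t$ is $\mu^h(D^N)$. The variable $\mu^h(0)$ depends on the step $h$, but not on the perturbations. Put $\Cs_S=\Cs(1+\tr S)^{1/2}$.

\begin{proposition}\label{prop:mean}
We have
\[
\|\mu^h(0)-\cM_t\|_{\mathbb L_2}\le\Cs_Sh,\qquad\|\mu^h(D^N)-\mu^h(0)\|_{\mathbb L_2}\le\Cs_S\delta,
\]
and
\[
\big\|\big(\mu^\Delta(D^f)-\mu^\tau(D^c)\big)-\big(\mu^\Delta(0)-\mu^\tau(0)\big)\big\|_{\mathbb L_2}\le\Cs_S\Delta\delta .
\]
\end{proposition}

\begin{proof}
We have $d\widetilde Y_s=HX_s\,ds+dV_s$ and $\E\|HX_s\|^2\le\kappa\tr S$. For a deterministic matrix function $F$, Minkowski's inequality and It\^o's isometry therefore give
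\begin{equation}\label{eq:int}
\Big\|\int_0^tF(s)H^\top d\widetilde Y_s\Big\|_{\mathbb L_2}\le\Cs_S\sup_{s\le t}e^{\gamma(t-s)}\|F(s)\| .
\end{equation}
Define
\[
\bar\mu(D)=\Psi_D^1(t,0)\cM_0+\int_0^t\Psi_D^1(t,s)(\cP_s+D(s))H^\top d\widetilde Y_s,
\]
so that $\bar\mu(0)=\cM_t$. The sum in $\mu^h(D)$ is an integral of the form \eqref{eq:int} with a step function $F$. By Lemmas \ref{lem:ricc} and \ref{lem:prop}, for $\|D\|_\infty\le r_0$,
\begin{equation}\label{eq:mu}
\|\mu^h(D)\|_{\mathbb L_2}\le\Cs_S,\qquad\|\mu^h(D)-\bar\mu(D)\|_{\mathbb L_2}\le\Cs_Sh .
\end{equation}
The first claim is the case $D=0$. By \eqref{eq:cauchy}, $\mu^h$ is $\Cs_S$-Lipschitz on the ball of radius $r_0/2$. Proposition \ref{prop:single} then gives the second claim.

For the third, let $g(D)=\mu^\Delta(\iota D)-\mu^\tau(D)$. Since $\bar\mu(\iota D)=\bar\mu(D)$, \eqref{eq:mu} bounds $g$ by $\Cs_S\Delta$ on the ball of radius $r_0$. The quantity to be estimated is
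\[
\big(\mu^\Delta(D^f)-\mu^\Delta(\iota D^c)\big)+\big(g(D^c)-g(0)\big).
\]
The first bracket has norm at most $\Cs_S\Delta\delta$ by Proposition \ref{prop:mixed}. The second has norm at most $\Cs_S\Delta\|D^c\|_\infty\le\Cs_S\Delta\delta$ by \eqref{eq:cauchy}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Write $\mu_l=\mu^{\Delta_l}(0)$. Then
\[
m_t^{ML}-\cM_t=(m_t^{l_*,f}-\mu_{l_*})+\sum_{l=l_*+1}^L\big((m_t^{l,f}-m_t^{l,c})-(\mu_l-\mu_{l-1})\big)+(\mu_L-\cM_t).
\]
By Proposition \ref{prop:mean}, the $\mathbb L_2$-norm is at most $\Cs_S(\delta_{l_*}+\sum_{l>l_*}\Delta_l\delta_l+\Delta_L)$. As $l_*$ depends only on $(\kappa,q)$, we have $\delta_{l_*}\le\Cs\Delta_{l_*}\delta_{l_*}$. This proves the first bound.

For the covariance, telescope in the same way, with the solutions of \eqref{eq:dricc} in place of $\mu_l$. The three parts are bounded by Proposition \ref{prop:single}, Proposition \ref{prop:mixed} and Lemma \ref{lem:ricc}, respectively.
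\end{proof}

\subsection{Proof of Corollary \ref{cor:cost}}

\begin{proof}
Take $N_l=\mathsf N(\delta_l)$ and $\varrho=2/(1+p)$. By \eqref{eq:count}, $N_l\le\Cs'\delta_l^{-p}$.

If $p<1$, then $\varrho>1>p\varrho$. Let $\delta_l=\delta_*2^{-\varrho(L-l)}$. Then
\[
\sum_l\Delta_l\delta_l\le2^{-L}\sum_l2^{-(\varrho-1)(L-l)}\le\Cs'2^{-L},\qquad
\sum_lN_l2^l\le\Cs'2^L\sum_l2^{-(1-p\varrho)(L-l)}\le\Cs'2^L .
\]

If $p>1$, then $\varrho<1<p\varrho$. Let $\delta_l=\delta_*2^{\varrho l-L}$. Then
\[
\sum_l\Delta_l\delta_l\le2^{-L}\sum_l2^{-(1-\varrho)l}\le\Cs'2^{-L},\qquad
\sum_lN_l2^l\le\Cs'2^{pL}\sum_l2^{-(p\varrho-1)l}\le\Cs'2^{pL}.
\]

If $p=1$, let $\delta_l=\delta_*2^{l-L}/L$, so that $\sum_l\Delta_l\delta_l\le2^{-L}$. The first inequality in \eqref{eq:count} and $q>4$ give
\[
\sum_lN_l2^l\le2^{L+2}+\Cs'L2^L\sum_{\lambda\in\mathsf S}\lambda^{4/q}\sum_{l:\,\delta_l<\lambda}\delta_l^{1-4/q}\le\Cs'L2^L(1+\sigma_1).
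\]

In each case the MSE is at most $\Cs'4^{-L}$. Choose the least $L\ge l_*$ that makes this at most $\epsilon^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of (i)]
The mean $\cM_t$ is the sum of a functional of the path $X$ and of $\int_0^tg(s)\,dV_s$, where $g(s)=\Psi^1(t,s)\cP_sH^\top$. The Riccati equation gives
\[
g'(s)=\Psi^1(t,s)(\cP_sA^\top+R_1)H^\top .
\]
Suppose that $g'=0$ on $[0,t]$. The map $s\mapsto\cP_s$ is real analytic, so $(\cP_sA^\top+R_1)H^\top=0$ for all $s\ge0$. Then
\[
\frac d{ds}H\cP_sH^\top=-HR_1H^\top-H\cP_sS\cP_sH^\top\le-HR_1H^\top .
\]
Since $\tr(HR_1H^\top)>0$, this contradicts $\cP_s\ge0$ for large $s$. Hence some entry of $g'$ has modulus at least $c_0>0$ on an interval $I\subset[0,t]$.

Give the estimator the path $X$ and the value $V_t$ as well. Reading $Y$ is then the same as reading $V$. Condition on $X$, on any auxiliary randomness and on the values read. By induction on the number of readings, $V$ is conditionally a family of independent Brownian bridges on at most $n+1$ intervals $I_j$. Let $\bar g_j$ be the average of $g$ on $I_j$, and let $\|\cdot\|_F$ be the Frobenius norm. The trace of the conditional covariance of $\cM_t$ is
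\[
\sum_j\int_{I_j}\|g(s)-\bar g_j\|_F^2\,ds\ge\frac{c_0^2}{12}\sum_j|I\cap I_j|^3\ge\frac{c_0^2|I|^3}{12(n+1)^2}.
\]
Its expectation is a lower bound for the MSE.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $d_x=2n+1$, $d_y=1$ and $\lambda=d_x^{-1/p}$. For a unit vector $u\perp\mathsf e_1$, set
\[
A=-I+\mathsf e_1u^\top,\quad C=\mathsf e_1^\top,\quad R_2=1,\quad R_1=2\lambda I,\quad\cP_0=\lambda I,\quad\cM_0=0 .
\]
Then $\|e^{tA}\|\le(1+t)e^{-t}\le2e^{-t/2}$, $\tr S=1$ and $\sigma_p=2+2^p$. By Proposition \ref{prop:A}(ii), these models lie in the stated class for a $\kappa$ that depends only on $p$.

The process $\zeta=u^\top X$ is a stationary Ornstein--Uhlenbeck process with covariance $\lambda e^{-|s-s'|}$. The law of $(\zeta,Y)$ does not depend on $u$. The part of $X$ orthogonal to $\mathsf e_1$ and $u$ is centred and independent of $Y$. So the projection of $\cM_1$ onto $\mathsf e_1^\perp$ is $\widehat\zeta u$, where $\widehat\zeta=\E[\zeta_1\mid(Y_s)_{s\le1}]$ is the same functional of $Y$ for every $u$. We have $\E[Y_1^2]\le1+4\lambda\le5$ and
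\[
\E[\widehat\zeta\,Y_1]=\E[\zeta_1Y_1]=\lambda\int_0^1\!\!\int_0^se^{-(s-s')}e^{-(1-s')}ds'\,ds\ge\frac\lambda{2e^2}.
\]
By the Cauchy--Schwarz inequality, $\E[\widehat\zeta^2]\ge\lambda^2/(20e^4)$.

Now draw $u$ uniformly from the unit sphere of $\mathsf e_1^\perp$. It is independent of $Y$. A product $Ax$ reveals only $\langle u,x\rangle$, so we may assume that the queries $x_1,\dots,x_n$ are orthonormal in $\mathsf e_1^\perp$. Condition on $Y$ and on any auxiliary randomness. Given the first $k$ answers, the component of $u$ orthogonal to $x_1,\dots,x_k$ is uniform on a centred sphere in a space of dimension $2n-k$. By induction, each $\langle u,x_k\rangle^2$ has mean $1/(2n)$.

After $n$ queries, the unseen component of $u$ therefore has conditional mean zero and mean square $\frac12$. The MSE averaged over $u$ is at least $\frac12\E[\widehat\zeta^2]\ge cn^{-2/p}$. Some $u$ attains this bound.
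\end{proof}

\end{document}
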